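# HOW FAR CROSS-VALIDATION CAN EXCEED THE VAPNIK BOUND FOR A FINITE SET OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical learning theory, Cross-validation, Vapnik bound, Empirical risk minimization, Lower bounds, Number of folds.

**Abstract:** For empirical risk minimization over $N$ functions with errors in $[0,1]$, Klęsk (2011) bounded the amount by which the $n$-fold cross-validation result can exceed the Vapnik bound. Minimizing that estimate suggests about $r^{1/3}$ folds, where $r=\ln N/\ln(1/\eta)$ and $\eta$ is the confidence parameter. We determine, for $\eta\le 1/e$, how far the estimate can be improved.

Its confidence term carries a factor $\sqrt n$. We prove that, for every sample size, this factor can be replaced by $O(1+n^2/\sqrt r)$, which is a constant up to $r^{1/4}$ folds. No stability is assumed. For $n$ up to a small multiple of $r$ and all sufficiently large samples, we construct classification problems showing that the better of the two factors is optimal up to a factor $O(\ln n)$ and an additive constant. Within that range, and for large $r$, the cube-root rule therefore gives the best worst-case number of folds up to a factor $O(\sqrt{\ln r})$.

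## 1 INTRODUCTION AND NOTATION

The Vapnik bound $V$ adds a penalty to the minimal empirical risk (Vapnik, 1998). It costs one training, whereas the $n$-fold cross-validation result $C$ costs $n$. Klęsk (2011) asked what $V$ guarantees about $C$.

Consider $N$ functions and a sample of size $I$, and put
$$h=\ln N,\qquad L=-\ln\eta,\qquad r=h/L,\qquad \kappa=\sqrt{n/(n-1)}.$$
Theorem 2 of (Klęsk, 2011) states that
$$C-V\le\varepsilon_{\rm U}=\frac{(\kappa-1)\sqrt{h+L}+(\sqrt n+\kappa)\sqrt L}{\sqrt{2I}},\tag{1}$$
with failure probability at most $\alpha=\eta+1-(1-2\eta)^n$. The right-hand side is smallest at $n=1+(1+\sqrt{1+r})^{2/3}$.

For $1\ll n\ll r$, inequality (1) is a second-order statement: the penalty $\sqrt{(h+L)/(2I)}$ cancels, and what remains is much smaller. It is obtained by adding the largest possible overfitting to the largest possible fluctuation of one testing set. We ask whether a learning machine can show both at once. With few folds it cannot, because nearly maximal overfitting forces the testing errors to average out. From slightly more than $r^{1/3}$ folds on, it can.

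Earlier work falls into three groups. Sanity-check bounds were proved by Kearns and Ron (1999) and Cornec (2010). Cornec also obtains a cube-root splitting rule by minimizing an upper bound. Next, Blum et al. (1999) showed that averaging over folds is no worse than one hold-out test, and quantitative gains are known under stability assumptions (Kumar et al., 2013). Finally, Kearns and Ron (1999) gave lower bounds for leave-one-out, and Nachum et al. (2025) gave a lower bound of order $\sqrt n/I$ on the mean squared error of $n$-fold cross-validation.

Our results differ from these as follows:

- we keep the exact constant in the Vapnik penalty, so the effects studied here are invisible to bounds that hold up to a constant factor;
- our upper bound improves on the hold-out term without stability, and it applies to arbitrary learning algorithms with $N$ outputs;
- our lower bound needs correlated folds and nearly maximal overfitting in the same example.

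Several ideas have antecedents. Chatterjee (2008) proved that Gaussian fields which nearly attain the union bound are chaotic, and our upper bound rests on a related phenomenon. Conditioning on a bad event and accounting for its entropy follows Marton (1986). Bounding selection bias by information follows Russo and Zou (2016). The block structure of our example is that of sparse superposition codes (Joseph and Barron, 2012).

### 1.1 Notation Related to Learning

The sample $z_1,\dots,z_I$ is i.i.d. with law $P$ on a standard Borel space. There are $N\ge2$ error functions $Q(\cdot,\omega)$ with values in $[0,1]$. This covers classification and, after scaling, bounded regression. We write $\mu f=\int f\,d\mu$.

The empirical risk on the whole sample is $R_{\rm emp}$, a minimizer is $\omega_I$, and
$$V=R_{\rm emp}(\omega_I)+\sqrt{\frac{h+L}{2I}}.$$
Throughout, $\eta\le1/e$, so $L\ge1$. The letters $c,K$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute.

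### 1.2 Notation Related to Cross-validation

Let $n\ge2$ divide $I$, and put $m=I/n$ and $I'=I-m$. Fold $k$ arranges the sample by a permutation $\pi_k$. A learning algorithm maps the first $I'$ points to an index $\omega_{I',k}$, which is tested on the last $m$ points. The training and testing risks of the fold are $R'_k$ and $R''_k$, and
$$C=\frac1n\sum_{k}R''_k(\omega_{I',k}),\qquad C'=\frac1n\sum_kR'_k(\omega_{I',k}).$$

All results hold for both of the following variants.

- *Non-stratified*, as in (Klęsk, 2011). The $\pi_k$ are independent and uniform.
- *Classical*. The testing sets $A_1,\dots,A_n$ form a uniformly random partition, and the algorithm does not depend on the order of its input. Here $\pi_k$ lists each of the two parts in an independent uniform order.

For either variant, $\varepsilon^*(\eta,I,N,n)$ is the least $\varepsilon$ such that $\Pr(C-V>\varepsilon)\le\eta$ for every $P$, every set of $N$ error functions and every algorithm that minimizes the empirical risk.

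### 1.3 Probabilistic Tools

We write $D(\mu\|\mu')$ for relative entropy. We use its chain rule and the variational inequality $\mu g\le D(\mu\|\mu')+\ln\mu'e^g$ (Boucheron et al., 2013), together with four further facts.

First, suppose that $\Pr(\mathcal E)\ge\eta$ and $\mathbb Ee^{\lambda X}\le e^{A+\lambda^2/(8J)}$ for all $\lambda>0$. Then Jensen's inequality gives
$$\mathbb E[X\mid\mathcal E]\le\sqrt{(A+L)/(2J)}.\tag{2}$$
The hypothesis holds with $A=0$ for a centered mean of $J$ draws of a $[0,1]$-valued variable, with or without replacement (Hoeffding, 1963).

Second, the Hellinger distance $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ satisfies $H^2\le D$. For $|g|\le1$,
$$|\mu g-\mu'g|\le H\cdot\big(\sqrt{\mu g^2}+\sqrt{\mu'g^2}\big),\qquad \mu'g^2\le2\mu g^2+2H^2.\tag{3}$$

Third, the relative entropy between two Bernoulli laws satisfies (Kullback, 1967)
$${\rm kl}(p,q)\ge2(p-q)^2+\tfrac49(p-q)^4.\tag{4}$$

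Fourth, for a uniformly random partition into sets of size $m$ and functions $g_k\ge0$,
$$\mathbb E\prod_kg_k(A_k)\le\prod_k\big(\mathbb Eg_k(A_k)^2\big)^{1/2}.\tag{5}$$
This is the case of disjoint sets in Section 4.2.2 of (Barthe et al., 2011). It is needed only for the classical variant.

## 2 THE WORST-CASE RELATIONSHIP FOR A FINITE SET OF FUNCTIONS

### 2.1 Main Results

**Theorem 1.** *Define $\Delta$ by*
$$\sqrt{2I}\,\varepsilon^*(\eta,I,N,n)=(\kappa-1)\sqrt{h+L}+\Delta\sqrt L .$$
*For all $n$ and $I$,*
$$\Delta\le K\Big(1+\min\Big\{\sqrt n,\ \frac{n^2}{\sqrt r}\Big\}\Big).$$
*There is an absolute constant $c_0\in(0,1)$ such that, if $n\le c_0r$ and $I\ge I_0(\eta,N,n)$, then*
$$\Delta\ge c\min\Big\{\sqrt n,\ \frac{n^2}{\sqrt r\,\ln n}\Big\}-K.$$

**Remark 1.** Inequality (1) corresponds to $\Delta=\sqrt n+\kappa$. In the range of the lower bound, the true $\Delta$ is bounded for $n\le r^{1/4}$ and unbounded once $n\gg r^{1/4}\sqrt{\ln r}$. It has order $\sqrt n$ once $n^3\ge r\ln^2r$.

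**Remark 2.** The opposite difference $V-C$ is simpler. Comparing the two minimization problems gives $R''_k(\omega_{I',k})\ge R''_k(\omega_I)$. This is the argument behind the known inequality $C\ge R_{\rm emp}(\omega_I)$ for the classical variant (Cornec, 2010). By Hoeffding's inequality, in both variants,
$$V-C\le(\sqrt{h+L}+\sqrt L)/\sqrt{2I}$$
with probability at least $1-\eta$, whatever the number of folds.

Theorem 1 follows from two one-sided results.

**Theorem 2.** *Put*
$$\gamma=\min\Big\{\sqrt{\frac{nL}{2I}},\ \ \sqrt{\frac LI}+\frac{Kn^2L}{\sqrt{I(h+L)}}\Big\}.$$
*For every learning algorithm as in Section 1.2, with probability at least $1-\eta$,*
$$C-C'\le\sqrt{\frac{h+L}{2I'}}+\gamma.\tag{6}$$
*If the algorithm minimizes the empirical risk, then with probability at least $1-\eta$,*
$$C-V\le(\kappa-1)\sqrt{\frac{h+L}{2I}}+\gamma+\frac1{n-1}\sqrt{\frac L{2I}}.\tag{7}$$

**Theorem 3.** *Let $n\le c_0r$ and $I\ge I_0(\eta,N,n)$. There is a binary classification problem with $N$ functions such that, for every algorithm minimizing the empirical risk, with probability greater than $\eta$,*
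$$\sqrt{2I}\,(C-V)\ge(\kappa-1)\sqrt{h+L}+c\min\Big\{\sqrt{nL},\ \frac{n^2L}{\sqrt h\,\ln n}\Big\}-K\sqrt L.\tag{8}$$

The right-hand side of (7) never exceeds $\varepsilon_{\rm U}$, and its failure probability is $\eta$ instead of $\alpha$. Conversely, if $\eta\le(2n+1)^{-2}$, then $\alpha\le\sqrt\eta$. Theorem 3 applied with $\sqrt\eta$ then gives (8), with other constants, with probability greater than $\alpha$.

### 2.2 The Upper Bound

*Proof of Theorem 2.* Let $\mathcal E$ be the event that (6) fails, or the event that (7) fails, and suppose that $\Pr(\mathcal E)\ge\eta$. We show that the inequality in question holds in expectation given $\mathcal E$, which is a contradiction.

Choose a fold uniformly at random, and let $x_1,\dots,x_I$ be the sample in the order of that fold. Let $\nu$ be the law of this sequence given $\mathcal E$. Let $\bar\nu$ be the average of $\nu$ over all permutations of the coordinates.

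**Lemma 1.** $D(\nu\|P^I)\le L$ *and* $D(\nu\|\bar\nu)\le2L/n$.

*Proof.* Conditioning on $\mathcal E$ multiplies probabilities by at most $1/\eta$, which gives the first bound.

Let $D_*$ be the relative entropy of the law of $(\pi_1,\dots,\pi_n)$ given the data and $\mathcal E$, with respect to its unconditional law. Let $D_k$ be the same quantity for $\pi_k$ alone. By the chain rule, $\mathbb E[D_*\mid\mathcal E]\le L$.

For independent permutations, $\sum_kD_k\le D_*$. In the classical variant, $\mathcal E$ depends only on the data and the partition, so $D_k$ equals the corresponding relative entropy of $A_k$. Take $g_k$ in (5) to be the square root of the conditional density of $A_k$. The variational inequality then gives $\frac12\sum_kD_k\le D_*$.

In both variants the average of the $D_k$ has conditional mean at most $2L/n$. Convexity and data processing finish the proof. □

Until the last step of the proof, expectations are taken under $\nu$. Let $a$ be the index learned from $x_1,\dots,x_{I'}$, and let $f=Q(\cdot,a)$. Let $P_J$ be the empirical measure of $x_1,\dots,x_J$. Sums over $J$ run over $I'<J\le I$. Define
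$$d=\mathbb E[Pf-P_{I'}f],\qquad t=\frac1m\sum_J\mathbb E[f(x_J)-Pf],\qquad\Gamma=d+t.$$
Thus $\Gamma\le1$ is the mean of $C-C'$ given $\mathcal E$.

Apply (2) twice. For $d$, sum the moment generating functions over the $N$ indices. For $t$, condition on the training set. This gives
$$d\le\sqrt{\frac{h+L}{2I'}},\qquad t\le\sqrt{\frac L{2m}},\tag{9}$$
which proves the required bound on $\Gamma$ with the first entry of $\gamma$.

For the second entry we may assume $\Gamma>0$. We read the testing points backwards. Let $\beta_J$ be the conditional law of $x_J$ given $(a,P_J,x_{J+1},\dots,x_I)$. Define probability measures $B_J$ by
$$\frac{dB_J}{dP_J}=\frac{e^{\lambda_Jf}}{P_Je^{\lambda_Jf}},\qquad\lambda_J=\frac{4\Gamma I'}{J-1}\in[2\Gamma,4\Gamma],$$
and put $s_J=\mathbb ED(\beta_J\|B_J)$ and $s=\sum_Js_J$. The next lemma shows that $s$ is small when the overfitting $d$ is nearly maximal.

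**Lemma 2.** *With $y=d-\Gamma/n$,*
$$s+\tfrac49Iy^4+2I'd^2\le h+L+2.$$

*Proof.* Consider the reference law under which $a$ is uniform and independent of $x\sim P^I$. The actual law of $(a,x)$ has relative entropy at most $h+L$ with respect to it. Under the reference law, $x_J$ given $(a,P_J,x_{J+1},\dots,x_I)$ has law $P_J$. Revealing $(a,P_I)$ and then $x_I,\dots,x_{I'+1}$, we obtain
$$h+L\ge D_0+\sum_J\mathbb ED(\beta_J\|P_J),\tag{10}$$
where $D_0$ is the relative entropy of the pair $(a,P_I)$.

Condition on $a$, apply the variational inequality to $\lambda IP_If$, and use $Pe^{\lambda f}\le1-Pf+e^\lambda Pf$. Optimizing over real $\lambda$ gives
$$D_0\ge I\,\mathbb E\,{\rm kl}\big(\mathbb E[P_If\mid a],Pf\big).$$
Since $\mathbb E[Pf-P_If]=y$, inequality (4) and Jensen's inequality give $D_0\ge2Iy^2+\frac49Iy^4$.

By Hoeffding's lemma,
$$\mathbb ED(\beta_J\|P_J)=s_J+\mathbb E\ln\frac{dB_J}{dP_J}(x_J)\ge s_J+\lambda_J\mathbb E[f(x_J)-P_Jf]-\frac{\lambda_J^2}8.$$
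We have $f(x_J)-P_Jf=(J-1)(P_Jf-P_{J-1}f)$, so the middle terms telescope to $4\Gamma^2I'/n$. Moreover,
$$\sum_J\frac{\lambda_J^2}8=2\Gamma^2I'^2\sum_{j=I'}^{I-1}\frac1{j^2}\le2+\frac{2\Gamma^2I'}n.$$
Insert these estimates into (10), and use the identity $Iy^2+\Gamma^2I'/n=I'd^2+mt^2$. □

When $s$ is small, knowledge of $f$ tilts the law of the last point in a prescribed way. Without $f$, each of the first $J$ points is almost equally likely to be the last. Comparing these two descriptions controls $t$.

**Lemma 3.**
$$t\le\sqrt{\frac LI}+K\Big(\frac{\sqrt{Ls}+L}{m\Gamma}+\Gamma\sqrt{\frac Lm}\Big).$$

*Proof.* Let $\nu_J$ and $W_J$ be the conditional laws of $x_J$ given $x_1,\dots,x_{J-1}$ under $\nu$ and $\bar\nu$ respectively. Write $W_J=w_JP$. Since $\bar\nu$ is exchangeable, the density $w_J$ can be taken symmetric in $x_1,\dots,x_{J-1}$. Let $\alpha_J$ be the conditional law of $x_J$ under $\nu$ given $(P_J,x_{J+1},\dots,x_I)$. Put
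$$e_J=\mathbb ED(\nu_J\|W_J),\qquad\sigma_J^2=e_J+\mathbb ED(\nu_J\|P)+\mathbb ED(\alpha_J\|P_J).$$
Lemma 1 and the chain rule, applied forwards and backwards, give
$$\sum_Je_J\le2L/n,\qquad\sum_J\sigma_J^2\le3L.\tag{11}$$
Each of the pairs $(\nu_J,W_J)$, $(W_J,P)$ and $(\alpha_J,P_J)$ has $\mathbb EH^2\le2\sigma_J^2$. Also $\mathbb EH^2(\beta_J,B_J)\le s_J$.

*Step 1: a test function.* Let $\varphi=(w_J-1)/\max(w_J,1)$, so that $|\varphi|\le1$. Checking the cases $w_J\ge1$ and $w_J<1$ gives
$$\varphi^2w_J\le4(\sqrt{w_J}-1)^2,\qquad|\varphi w_J-(w_J-1)|\le4(\sqrt{w_J}-1)^2.\tag{12}$$
For $i\le J$, let $\psi(x_i)$ be the value that $\varphi(x_J)$ takes after $x_i$ and $x_J$ are exchanged. By symmetry, $\psi$ is a function on the atoms of $P_J$ that is determined by $P_J$ alone. Also $\psi(x_J)=\varphi(x_J)$.

By (12), $\mathbb EW_J\varphi^2=O(\sigma_J^2)$. By (3), the same bound holds for
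$$\mathbb E\nu_J\varphi^2=\mathbb E\psi(x_J)^2=\mathbb E\alpha_J\psi^2=\mathbb E\beta_J\psi^2,$$
and then for $\mathbb EP_J\psi^2$. It holds for $\mathbb EB_J\psi^2$ because $dB_J/dP_J\le e^4$.

*Step 2: the two backward laws.* We have $\mathbb E\beta_J\psi=\mathbb E\psi(x_J)=\mathbb E\alpha_J\psi$. Hence, by (3) and the Cauchy–Schwarz inequality,
$$|\mathbb E(B_J-P_J)\psi|\le|\mathbb E(B_J-\beta_J)\psi|+|\mathbb E(\alpha_J-P_J)\psi|=O(\sigma_J\sqrt{s_J}+\sigma_J^2).$$
Put $g=(f-P_Jf)\psi$. Since $dB_J/dP_J=1+\lambda_J(f-P_Jf)+O(\Gamma^2)$, it follows that
$$\mathbb EP_Jg=O(q_J),\qquad q_J=\frac{\sigma_J\sqrt{s_J}+\sigma_J^2}\Gamma+\Gamma\sigma_J.$$
The function $g$ is determined by $(a,P_J)$, and $|g|\le|\psi|$. Therefore
$$\mathbb Eg(x_J)=\mathbb E\beta_Jg=\mathbb EB_Jg+O(\sigma_J\sqrt{s_J})=\mathbb EP_Jg+O(\sigma_J\sqrt{s_J}+\Gamma\sigma_J)=O(q_J).$$

*Step 3: the forward law.* Let $\tilde f=f-P_{J-1}f$. It is determined by $x_1,\dots,x_{J-1}$, and
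$$g(x_J)=(1-1/J)\,\tilde f(x_J)\varphi(x_J).$$
Thus $\mathbb E\nu_J(\tilde f\varphi)=O(q_J)$. By (3), replacing $\nu_J$ with $W_J$ changes this expectation by $O(\sigma_J^2)$. By (12),
$$\mathbb EW_J(\tilde f\varphi)=\mathbb EP\big(\tilde f(w_J-1)\big)+O(\sigma_J^2)=\mathbb E[W_Jf-Pf]+O(\sigma_J^2).$$
So $\mathbb E[W_Jf-Pf]=O(q_J)$. Pinsker's inequality gives $\mathbb E[\nu_Jf-W_Jf]\le\sqrt{e_J/2}$, and consequently
$$\mathbb E[f(x_J)-Pf]\le\sqrt{e_J/2}+Kq_J.$$
Average over $J$, using (11) and the Cauchy–Schwarz inequality. □

We now combine the lemmas. Put
$$v=\sqrt{\frac{h+L+2}{2I'}},\qquad\delta=v-d\ge0,\qquad X=\frac{n^2L}{Iv}.$$
We claim that
$$\Gamma\le v+\sqrt{L/I}+KX.\tag{13}$$
This is trivial if $\Gamma\le v$. If $t>v/8$, then (9) gives $t\le8t^2/v\le4L/(mv)\le4X$, and (13) follows.

In the remaining case, $v<\Gamma\le9v/8$ and $d>7v/8$, so $y\ge5v/16$. Lemma 2 gives
$$s+\tfrac49Iy^4\le2I'(v^2-d^2)\le4Iv\delta.$$
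Hence $s\le4Iv\delta$ and $v^3\le K\delta$. The three error terms of Lemma 3 then satisfy
$$\frac{\sqrt{Ls}}{m\Gamma}\le2\sqrt{\delta X},\qquad\frac L{m\Gamma}\le X,\qquad\Gamma\sqrt{\frac Lm}\le\frac98\sqrt{v^3\frac L{mv}}\le K\sqrt{\delta X}.$$
So $t\le\sqrt{L/I}+\delta+KX$. Since $\Gamma=v-\delta+t$, this proves (13). Both $X$ and $v-\sqrt{(h+L)/(2I')}$ are $O\big(n^2L/\sqrt{I(h+L)}\big)$, which proves (6).

Finally, for an empirical risk minimizer,
$$C'-R_{\rm emp}(\omega_I)\le\frac1n\sum_kR'_k(\omega_I)-R_{\rm emp}(\omega_I)=\frac1{n-1}\Big(R_{\rm emp}(\omega_I)-\frac1n\sum_kR''_k(\omega_I)\Big).$$
The bracket vanishes in the classical variant. In the non-stratified variant, given the data, it is an average of $n$ independent centered means of $m$ draws without replacement. By (2) with $J=I$, its mean given $\mathcal E$ is at most $\sqrt{L/(2I)}$. Together with the bound on $\Gamma$, this proves (7). □

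### 2.3 The Lower Bound

The example splits the input space into blocks, and on each block the machine chooses one of many pure-noise classifiers. One large block supplies most of the overfitting. Many blocks with $e^{\Theta(n)}$ classifiers each make the folds correlated, while giving up little overfitting. One further classifier keeps the empirical risk on the whole sample low.

We first study the Gaussian limit of one block. Put $\rho=\sqrt{1-1/n}$ and $\tau=1/\sqrt n$. Let $S,\chi_1,\dots,\chi_n$ be jointly Gaussian standard vectors in $\mathbb R^M$, with $S$ independent of the $\chi_k$. For $k\ne l$, the cross-covariance of $\chi_k$ and $\chi_l$ is $0$ in the non-stratified variant and $-{\rm Id}/(n-1)$ in the classical one. Set
$$\zeta_k=\rho S-\tau\chi_k,\qquad\xi_k=\tau S+\rho\chi_k.$$
The vectors $S,\zeta_k,\xi_k$ represent normalized errors on the whole sample, the training set and the testing set. For each $k$, the vectors $\zeta_k$ and $\xi_k$ are independent, and $S=\rho\zeta_k+\tau\xi_k$. Define
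$$a_k=\arg\min_a\zeta_{k,a},\qquad Y=\frac1n\sum_k\xi_{k,a_k}.$$
Each summand is standard normal, so $\mathbb EY=0$ and $\mathbb E|Y|^3\le2$.

**Lemma 4.** *(a) For every $M$, ${\rm Var}\,Y\le2/n+2M^{-1/(4n)}$.*

*(b) If $n$ exceeds an absolute constant and $M=\lceil e^{n/200}\rceil$, then ${\rm Var}\,Y\ge c$.*

*Proof.* Let $\bar Y=\mathbb E[Y\mid S]=\mathbb E[\xi_{1,a_1}\mid S]$.

(a) Given $S$, the summands are one and the same function of $\chi_1,\dots,\chi_n$ respectively. By the Hermite expansion, their pairwise conditional correlations are at most $1/(n-1)$. Hence $\mathbb E\,{\rm Var}(Y\mid S)\le2/n$.

Let $F(\zeta_1)$ be the unit coordinate vector with index $a_1$. Let $T$ be the Ornstein–Uhlenbeck operator that multiplies Hermite polynomials of degree $j$ by $\rho^{j/2}$. For a polynomial $G$, integration by parts in $\xi_1$ gives
$$\mathbb E[G(S)\bar Y]=\tau\,\mathbb E\langle\nabla G(S),F(\zeta_1)\rangle\le\tau\|T\nabla G\|_2\|TF\|_2.$$
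Since $j\rho^{j-1}\le1/(1-\rho)$, we have $\tau^2\|T\nabla G\|_2^2\le2\|G\|_2^2$.

Each coordinate of $F$ is the indicator of an event of probability $1/M$. The hypercontractive inequality $\|Tg\|_2\le\|g\|_{1+\rho}$ (Nelson, 1973) therefore gives
$$\|TF\|_2^2\le M^{1-2/(1+\rho)}\le M^{-1/(4n)}.$$
Polynomials are dense, so $\mathbb E\bar Y^2\le2M^{-1/(4n)}$.

(b) Choose $u$ with $\Pr(S_1<-u)=1/M$. Then $\tau u\to0.1$ as $n\to\infty$. Consider the event that two coordinates $S_i,S_j$ lie in $[-u-0.1\tau,-u]$ and all the others exceed $-u$. A given coordinate lies in this interval with probability at least $(1-e^{-0.1\tau u})/M\ge c/M$. So the event has probability at least
$$\binom M2(c/M)^2(1-1/M)^{M-2},$$
which is bounded below by an absolute constant.

On this event,
$$\xi_{1,a_1}=\sqrt n\,S_{a_1}-\sqrt{n-1}\,\zeta_{1,a_1}\ge\sqrt n\min_aS_a-\sqrt{n-1}\,\zeta_{1,i}\ge\xi_{1,i}-0.1,$$
and likewise for $j$. The maximum of two independent standard normal variables has mean $1/\sqrt\pi$. Hence, on the event and for large $n$,
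$$\bar Y\ge\tau\min_aS_a+\rho/\sqrt\pi-0.1\ge0.3.$$
Thus ${\rm Var}\,Y\ge\mathbb E\bar Y^2\ge c$. □

*Proof of Theorem 3.* Let $M=\lceil e^{n/200}\rceil$ and
$$b=\Big\lfloor\min\Big\{\frac hn,\ \frac{c_1n^2L}{\ln^2n}\Big\}\Big\rfloor\ \text{ if }n\ge n_1,\qquad b=0\ \text{ otherwise}.$$
The absolute constants are chosen in this order: $c_1$ small, $n_1$ large, $c_0$ small. Note that $h\ge2/c_0$ is then large.

*The problem.* Put $M_1=\dots=M_b=M$ and $M_0=\lfloor(N-1)/M^b\rfloor$. Since $b\ln M\le h/100$, we have $\ln M_0\ge h/2$. Also $h'=\sum_j\ln M_j$ lies in $[h-\ln4,h]$. Let $p_j=\ln M_j/h'$.

The class label is always $0$. An input consists of:

- a block number $j\in\{0,\dots,b\}$, drawn with probability $p_j$;
- $M_j$ independent fair bits;
- one more independent bit with mean $\frac12-\frac\theta{2\sqrt I}$, where $\theta$ is fixed below and does not depend on $I$.

The classifier indexed by $(a_0,\dots,a_b)$ outputs bit number $a_j$ on block $j$. The classifier $\omega_*$ outputs the additional bit. This makes at most $N$ classifiers. We pad the set to size $N$ with classifiers that err with probability one.

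*The limit.* Fix $\eta,N,n$ and let $I\to\infty$. The variables
$$p_j^{-1/2}\,\mathbf 1\{\text{block }j\}\,(2\cdot\text{bit}_a-1)$$
are centered and uncorrelated, with unit variance. In the non-stratified variant, two testing sets share a fraction of their points that tends to $1/n$ in probability.

By the central limit theorem, applied conditionally on the splits, the normalized sums converge to independent Gaussian blocks as above. There is one of dimension $M_j$ for each $j$, and one of dimension one, marked $*$, for the additional bit. The limiting training errors have no ties almost surely. The continuous mapping theorem therefore applies, whatever the tie-breaking rule.

Put
$$Z_k=\sum_j\sqrt{p_j}\,\max_a(-\zeta^{(j)}_{k,a}).$$
After subtracting $\frac12$ and multiplying by $2\sqrt I$, the limits are as follows.

- The best block classifier has training error $-\kappa Z_k$ in fold $k$.
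- The classifier $\omega_*$ has training error $\kappa\zeta^*_k-\theta$, and error $S^*-\theta$ on the whole sample.
- If no fold selects $\omega_*$, the cross-validation result is $\sum_j\sqrt{np_j}\,Y_j$.

*The overfitting.* The maximum of $M'\ge16$ independent standard normal variables has mean at least $\sqrt{2\ln M'}-K\ln\ln M'/\sqrt{\ln M'}$. Summing over the blocks gives
$$\bar Z:=\mathbb EZ_k\ge\sqrt{2h}-K-\frac{Kb\ln n}{\sqrt h}.\tag{14}$$

Set $\theta=\kappa(\bar Z-10\sqrt L)$. Fold $k$ rejects $\omega_*$ when $U_k=Z_k+\zeta_k^*$ exceeds $\bar Z-10\sqrt L$. Collect the vectors of all blocks into $S$ and $\chi_k$. Then $\mathbb E[U_k\mid S]$ does not depend on $k$, has mean $\bar Z$, and is $\sqrt2$-Lipschitz in $S$. Given $S$, the variable $U_k$ is $\sqrt{2/n}$-Lipschitz in $\chi_k$. Gaussian concentration gives
$$\Pr\big(\min_kU_k\le\bar Z-10\sqrt L\big)\le e^{-25L/4}+ne^{-25nL/4}.$$
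Also $\Pr(S^*\ge3\sqrt L)\le e^{-9L/2}$. These two failure probabilities add up to less than $0.05\eta$.

*The testing errors.* Suppose $n\ge n_1$. By Lemma 4(b) and the Berry–Esseen theorem, there is an absolute integer $b_0$ such that a sum of $l\ge b_0$ of the variables $Y_1,\dots,Y_b$ exceeds $c\sqrt l$ with probability at least $0.45$.

Our choice of $n_1$ and $c_0$ ensures $b\ge b_0L$. Split the $b$ blocks into $\lfloor L\rfloor$ nearly equal groups, and recall that $p_j\ge n/(200h)$. With probability at least $0.45^L>1.22\eta$,
$$\sum_{j=1}^b\sqrt{np_j}\,Y_j\ge cn\sqrt{bL/h}.\tag{15}$$
For $b=0$, inequality (15) is trivial.

Independently of (15), Lemma 4(a) and Chebyshev's inequality give, with probability at least $0.99$,
$$\sqrt{np_0}\,Y_0\ge-15\big(1+\sqrt n\,e^{-h/(16n)}\big).$$

*Conclusion.* All these events occur together with probability at least $0.99\cdot1.22\eta-0.05\eta>1.1\eta$. On their intersection, the limit of $2\sqrt I\,(C-R_{\rm emp}(\omega_*))$ is at least
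$$\kappa\sqrt{2h}-K\sqrt L+cn\sqrt{\frac{bL}h}-\frac{Kb\ln n}{\sqrt h}-15\sqrt n\,e^{-h/(16n)}.\tag{16}$$

Let $\Lambda$ denote the minimum in (8). If $n<n_1$, then $\Lambda$ and the last term of (16) are $O(\sqrt L)$.

Otherwise, $b\ln n\le\sqrt{c_1}\,n\sqrt{bL}$. For small $c_1$, the fourth term of (16) is therefore at most half the third in absolute value, and together they contribute at least $c\Lambda$. The last term is bounded if $n\le\sqrt h$. If $n>\sqrt h$, then $\Lambda\ge\sqrt n$, so its absolute value is at most $15e^{-1/(16c_0)}\Lambda$. This is absorbed for small $c_0$.

In all cases, (16) is at least $\kappa\sqrt{2h}+c\Lambda-K\sqrt L$. Since $R_{\rm emp}(\omega_I)\le R_{\rm emp}(\omega_*)$, for all sufficiently large $I$ we have, with probability greater than $\eta$,
$$\sqrt{2I}\,(C-V)\ge\kappa\sqrt h-\sqrt{h+L}+c\Lambda-K\sqrt L.$$
The inequality $\sqrt h\ge\sqrt{h+L}-\sqrt L$ now gives (8). □

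## 3 THE OPTIMAL NUMBER OF FOLDS

To compare the true worst case with (1), normalize both:
$$e^*(n)=\limsup_{I\to\infty}\sqrt{2I/L}\;\varepsilon^*(\eta,I,N,n),\qquad e_{\rm U}(n)=\sqrt{2I/L}\;\varepsilon_{\rm U}.$$
The second quantity does not depend on $I$, and has order $\sqrt r/n+\sqrt n$.

**Theorem 4.** *Let $r$ exceed an absolute constant, and consider the range $2\le n\le c_0r$.*

*(a) Throughout this range, $c\,e_{\rm U}(n)/\sqrt{\ln n}\le e^*(n)\le e_{\rm U}(n)$. Outside the window $r<n^3<r\ln^2r$, the factor $\sqrt{\ln n}$ can be omitted.*

*(b) Every minimizer $n^*$ of $e^*$ over this range satisfies*
$$cr^{1/3}\le n^*\le Kr^{1/3}\sqrt{\ln r},\qquad\frac{c\,r^{1/6}}{(\ln r)^{1/3}}\le e^*(n^*)\le Kr^{1/6}.$$

*Proof.* Inequality (7) gives $e^*\le e_{\rm U}$. Put
$$\Phi(n)=\frac{\sqrt r}n+\min\Big\{\sqrt n,\ \frac{n^2}{\sqrt r\,\ln n}\Big\}.$$
Since $\kappa-1\ge1/(2n)$, Theorem 1 gives $e^*(n)\ge c\Phi(n)-K$. The weighted arithmetic–geometric mean inequality, with $\ln n\le\ln r$, gives
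$$\Phi(n)\ge c\sqrt{n/\ln n},\qquad\Phi(n)\ge r^{1/6}/(\ln r)^{1/3}.$$
For large $r$ the second estimate absorbs $K$, so $e^*(n)\ge c\Phi(n)$.

The first estimate now yields the lower bound in (a). If $n^3\le r$, then $\sqrt r/n\ge\sqrt n$. If $n^3\ge r\ln^2r$, the minimum in $\Phi$ equals $\sqrt n$. In both cases $\Phi$ has the order of $e_{\rm U}$.

For (b), taking $n=\lceil r^{1/3}\rceil$ gives $e^*(n^*)\le Kr^{1/6}$. Both terms of $\Phi(n^*)$ are therefore at most $Kr^{1/6}$, which gives the bounds on $n^*$. The lower bound on $e^*(n^*)$ is the second estimate above. □

## 4 SUMMARY

We have examined how far Klęsk's bound on $C-V$ can be improved for a finite set of functions.

- For every sample size, the factor $\sqrt n$ in its confidence term can be replaced by $O(1+n^2/\sqrt r)$. The same improvement holds for the gap between testing and training errors of any algorithm with $N$ outputs (order-invariant, in the classical variant).
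- For $n\le c_0r$ and large samples, its first term is attained with its exact constant, up to $O(\sqrt{L/I})$. The factor $\sqrt n$ is necessary there once $n^3\ge r\ln^2r$.
- For large $r$, no number of folds in that range prevents $C$ from exceeding $V$ by order $r^{1/6}(\ln r)^{-1/3}\sqrt{L/I}$. The cube-root rule is optimal there up to a factor $O(\sqrt{\ln r})$.

A factor $\ln n$ separates the two sides of Theorem 1, and we have not determined whether it is necessary. It comes from the second-order term of the Gaussian maximum in (14). The lower bound gives no explicit value of $I_0$, and we claim no optimality for $n>c_0r$.

## REFERENCES

Barthe, F., Cordero-Erausquin, D., Ledoux, M., and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*. arXiv:0907.2858.

Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. In *COLT*.

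Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

Cornec, M. (2010). Concentration inequalities of the cross-validation estimator for empirical risk minimiser. arXiv:1011.0096.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Joseph, A. and Barron, A. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Transactions on Information Theory*, 58.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453.

Klęsk, P. (2011). A relationship between cross-validation and Vapnik bounds on generalization of learning machines. In *ICAART*, pages 5–17.

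Kullback, S. (1967). A lower bound for discrimination information in terms of variation. *IEEE Transactions on Information Theory*, 13:126–127. Correction (1970), 16:652.

Kumar, R., Lokshtanov, D., Vassilvitskii, S., and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. In *ICML*.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446.

Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12:211–227.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

Vapnik, V. (1998). *Statistical Learning Theory*. Wiley.
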